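\documentclass{siamltex}

\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Sets}{{\mathcal S}}
\newcommand{\Weyl}{{\mathcal W}}
\newcommand{\Cotton}{{\mathcal C}}
\newcommand{\hyp}[1]{\ref{hyp} (1--#1)}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\begin{document}

\title{Minimal Perturbations to Roots Uniformly in the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearization estimates the minimal perturbation to a regular root in any one norm, but it may fail to do so uniformly in componentwise weights. For smooth root sets in general position with respect to the coordinates and of codimension at least three, surfaces in $\R^5$ excepted, the failure can be avoided at all nearby roots by a choice of equations if and only if the root set is the consistency set of a linear system in which each variable enters only its own equation.
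\end{abstract}

\begin{keywords}
parametric optimization, componentwise backward error, linearizable webs
\end{keywords}

\begin{AMS}
90C31, 65H10, 53A60, 41A29
\end{AMS}

\section{Introduction}

Grcar \cite{Grcar} proved that the minimal perturbation to a regular root is asymptotically equal to the minimal perturbation for the linearized equations. The norm is arbitrary, but it is chosen before the neighborhoods are. In componentwise error analysis the norm contains tolerances that may differ by many orders of magnitude. This paper asks: when does one neighborhood serve for all tolerances, and if none does, can the equations be rewritten so that one does?

The first question is answered by a dichotomy, under the rank conditions of Hypothesis \hyp3. Either the relative error is of first order uniformly in the weights, or the estimate is too large and too small by unbounded factors (Theorem \ref{thm:second}). The second question leads to the main result (Theorem \ref{thm:main}). Suppose there are $p\ge3$ equations in $m$ variables, $(m,p)\ne(5,3)$, and no maximal minor of the Jacobian vanishes. Then the root set has equations that are uniformly accurate at all nearby roots exactly when it is locally the set of $y$ for which some linear system
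\begin{equation}\label{eq:linear}
a_j(y_j)\,\zeta=b_j(y_j),\qquad j=1,\dots,m,
\end{equation}
has a solution $\zeta\in\R^{m-p}$. Generic root sets of dimension at least two are not of this kind. Neither is the set of polynomials of degree $d$ that have a nonzero $k$-fold root, when $d>k\ge4$. A uniformly accurate estimate is nevertheless available, by eliminating variables before linearizing (Theorem \ref{thm:first}).

\section{Approach}

\subsection{The Two Problems}

Let $F(y_0,x_0)=0$, where $y\in\R^m$ is to be perturbed and $x\in\R^n$ is the parameter. Put $\Delta y=y-y_0$ and $\delta=\|x-x_0\|_\infty$. The quantities compared in \cite{Grcar} include
\begin{align*}
\mu_F(x)&=\min\{\|\Delta y\| : F(y,x)=0,\ y\in U\},\\
\mu_1(x)&=\min\{\|\Delta y\| : F(y_0,x)+D_1F(y_0,x)\,\Delta y=0\}.
\end{align*}
Here $U$ is a sufficiently small closed cube centered at $y_0$. For a fixed norm it has no effect when $x$ is near $x_0$. It is included so that extreme weights cannot select a remote root.

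A norm is \emph{absolute} if it depends only on the magnitudes of the entries. Such norms are monotone in those magnitudes \cite{BSW}. The main examples are the \emph{weighted maximum norms} $\|v\|_w=\max_j|v_j|/w_j$ with all $w_j>0$.

For example, take $F=(y_1-x_1,\ y_2+y_1^2-x_2)$ at the origin and $w=(1,\epsilon)$. Then
\[
\mu_F=\max\{|x_1|,\ |x_2-x_1^2|/\epsilon\},\qquad
\mu_1=\max\{|x_1|,\ |x_2|/\epsilon\},
\]
which are not comparable uniformly in $\epsilon$. This failure is only in the way the equations are written. Replacing $y_1^2$ by $x_1^2$ keeps the roots and makes $\mu_1=\mu_F$.

For equations linear in $y$, the componentwise problem was solved by Oettli and Prager \cite{OP} and, with structure, by Higham and Higham \cite{HH}. Bounds independent of the weights are known for linear least squares from Stewart \cite{Stewart} and Todd \cite{Todd}. For nonlinear equations $\mu_1$ is also called the Sampson error. Rydell, Torres and Larsson \cite{RTL} bound its error explicitly in the Euclidean norm, and they observe that its accuracy depends on which equations are used. I know of no earlier characterization of the equations, or of the root sets, for which it is accurate independently of the weights.

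\subsection{Uniform Asymptotic Equality}

\begin{definition}[Uniform exactness]\label{def:uniform}
The linearization of $F$ is uniformly exact at $(y_0,x_0)$ provided for every $\epsilon>0$ there is a neighborhood of $x_0$ on which
\[
(1-\epsilon)\,\mu_1(x)\le\mu_F(x)\le(1+\epsilon)\,\mu_1(x)
\]
for all absolute norms.
\end{definition}

\begin{hypothesis}\label{hyp}
Items 1 and 2 are always assumed; 3 and 4 are added where stated.
\begin{enumerate}
\item $F$ is a $C^\infty$ map from a neighborhood of $(y_0,x_0)$ to $\R^p$, $F(y_0,x_0)=0$, and $D_1F(y_0,x_0)$ is onto.
\item Every $p\times p$ minor of $D_1F$ that vanishes at $(y_0,x_0)$ vanishes nearby.
\item $D_2F(y_0,x_0)$ is onto.
\item (Haar condition.) No $p\times p$ minor of $D_1F(y_0,x_0)$ vanishes.
\end{enumerate}
\end{hypothesis}

Item 2 is a constant rank condition of the kind used by Janin \cite{Janin}, and it follows from item 4. Item 3 says that the parameter can produce any small residual. It holds when $x$ is a nondegenerate solution for the data $y$. It also follows from item 1 when $F=f(y)-x$, and when $F=f(y+x)$, in which case $\mu_F$ is the distance from $y_0+x$ to the roots of $f$.

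\subsection{Eliminants}

Subscripts on $F$ and $f$ denote partial derivatives with respect to the entries of $y$. For $S\subseteq\{1,\dots,m\}$, let $V_S$ be the vectors supported in $S$, and let $F_S$ be the matrix with columns $F_j$, $j\in S$. Let $\Sets$ be the collection of those $S$ with $p-1$ elements for which $F_S(y_0,x_0)$ has independent columns. By item 2 the collection is the same at all nearby points. For $S\in\Sets$ define the functional $\lambda_S(y,x)\,v=\det[F_S(y,x),v]$, and put
\[
\alpha_{Sj}(x)=(\lambda_SF_j)(y_0,x),\qquad
\alpha_{Sj}=\alpha_{Sj}(x_0),\qquad
g_S(x)=(\lambda_SF)(y_0,x).
\]
The linearized equations have a solution in $V_S$ exactly when $g_S(x)=0$. The next lemma gives the nonlinear counterpart of $g_S$.

\begin{lemma}[Eliminants]\label{lem:elim}
Under hypotheses \hyp2, each $S\in\Sets$ has a smooth function $h_S(y,x)$ with these properties for $y\in U$ and $x$ near $x_0$.
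\begin{enumerate}
\item $h_S$ vanishes at the roots of $F$. Moreover, $h_S(y_0,x)=0$ if and only if $F(\cdot,x)$ has a root in $U\cap(y_0+V_S)$.
\item At $(y_0,x_0)$, $\partial h_S/\partial y_j=\alpha_{Sj}$ and $D_2h_S=\lambda_SD_2F$.
\item $h_S$ does not depend on $y_j$ if $\alpha_{Sj}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $e$ with $\lambda_S(y_0,x_0)e=1$. By the implicit function theorem, the equation $F(y,x)=\eta e$ locally determines $\eta$ and the $y_j$, $j\in S$, as smooth functions of the other variables. Let $h_S$ be $\eta$. Local uniqueness gives part 1. Differentiating the equation and applying $\lambda_S$ gives
\[
\partial h_S/\partial y_j=\lambda_SF_j/\lambda_Se,\qquad D_2h_S=\lambda_SD_2F/\lambda_Se,
\]
with the right sides evaluated at the solution. This proves part 2. It also proves part 3, because $\lambda_SF_j$ is zero or, up to sign, a minor of $D_1F$.
\end{proof}

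For a weighted maximum norm define
\begin{equation}\label{eq:nu}
\nu(x)=\max_{S\in\Sets}\ \frac{|h_S(y_0,x)|}{\sum_jw_j|\alpha_{Sj}|}.
\end{equation}
Three equivalences are to be proved. Section \ref{sec:first} shows $\mu_F$ and $\nu$ agree uniformly. Section \ref{sec:second} reduces uniform exactness to a comparison of $h_S$ with $g_S$. Section \ref{sec:third} shows that this comparison forces the linear structure (\ref{eq:linear}).

\section{First Equivalence, Minimal Perturbations and Eliminants}\label{sec:first}

\subsection{The Dual Problem}

The following lemma is standard; part 2 is Rockafellar's property of elementary vectors \cite{Rockafellar}.

\begin{lemma}[Vertices of the dual feasible set]\label{lem:vertex}
Assume hypotheses \hyp2, and let $(y,x)$ be near $(y_0,x_0)$.
\begin{enumerate}
\item For a weighted maximum norm,
\begin{equation}\label{eq:mu1}
\mu_1(x)=\max_{S\in\Sets}\ \frac{|g_S(x)|}{\sum_jw_j|\alpha_{Sj}(x)|}.
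\end{equation}
\item For each functional $\lambda\ne0$ there are $S\in\Sets$ and $\varepsilon=\pm1$ so that, at $(y,x)$, every nonzero number $\varepsilon\lambda_SF_j$ has the same sign as $\lambda F_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\sum_jw_j|\lambda F_j|$ is a norm of $\lambda$. If the columns annihilated by $\lambda$ have rank below $p-1$, then this norm is linear near $\lambda$ on a subspace of dimension two, so $\lambda$ is not a vertex of the unit ball. Thus all vertices are multiples of the $\lambda_S$. By duality \cite[\S4]{Grcar}, $\mu_1(x)$ is the maximum of $\lambda F(y_0,x)$ on the ball formed at $(y_0,x)$, which gives part 1. For part 2, scale $\lambda$ to norm $1$ and write it as a convex combination of vertices. The triangle inequality is then an equality, so no cancellation occurs in any $\lambda F_j$. Any vertex in the combination will do.
\end{proof}

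\subsection{Proof of the First Equivalence}

The second step of the next proof adapts the alternation argument of nonlinear Chebyshev approximation \cite{Tornheim}.

\begin{theorem}[Nonlinear Oettli--Prager formula]\label{thm:first}
Under hypotheses \hyp2, there are a constant $C$ and a neighborhood of $x_0$ on which
\[
|\mu_F(x)-\nu(x)|\le C\delta\,\nu(x)
\]
for all weighted maximum norms.
\end{theorem}

\begin{proof}
No constant or neighborhood in this proof depends on $w$. Let $\rho$ be the half-width of $U$. Take $\rho$ and $\delta$ so small that the minors keep their signs, $F(\cdot,x)$ has a root in $U$, and $(\partial h_S/\partial y_j)/\alpha_{Sj}\in[1/2,2]$ whenever $\alpha_{Sj}\neq0$. For a root $y\in U$ put $\sigma_S=\sum_j|\alpha_{Sj}\Delta y_j|$. Lemma \ref{lem:elim} and the mean value theorem give
\begin{equation}\label{eq:mean}
-h_S(y_0,x)=\sum_{j:\,\alpha_{Sj}\ne0}\omega_j\,\alpha_{Sj}\Delta y_j,\qquad
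\tfrac12\le\omega_j\le2,\quad \omega_j=1+O(\delta+\sigma_S).
\end{equation}
The last estimate uses that $h_S$ depends only on the variables that occur in $\sigma_S$. Also $|h_S(y_0,x)|\le L\delta$ for some $L$.

(Step 1.) For every $S$ and every root, $|h_S(y_0,x)|\le(1+O(\delta))\,\sigma_S$. This is trivial if $\sigma_S\ge L\delta$, and it follows from (\ref{eq:mean}) otherwise. Since $\sigma_S\le\|\Delta y\|_w\sum_jw_j|\alpha_{Sj}|$, it follows that $\nu\le(1+O(\delta))\,\mu_F$.

(Step 2.) Suppose $\mu_F>0$ is attained at $y$. Put $\beta_j=\min\{\mu_Fw_j,\rho\}$. The open box $Q$ with center $y_0$ and half-widths $\beta_j$ contains no root, and $y$ is in its closure. The affine space $y+\ker D_1F(y,x)$ misses $Q$. Indeed, if it contained $y+v\in Q$, then a curve of roots $y+sv+o(s)$ would lie in $Q$ for small $s>0$. By separation there is $\lambda\ne0$ such that $\lambda D_1F(y,x)$ is maximized over the closed box at $y$. Thus $\Delta y_j=\beta_j\,{\rm sign}(\lambda F_j)$ whenever $\lambda F_j\ne0$.

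Take $S$ from part 2 of Lemma \ref{lem:vertex}. For this $S$, all terms in (\ref{eq:mean}) have one sign and have $|\Delta y_j|=\beta_j$. Hence $\sigma_S\le2L\delta$. For small $\delta$ these $\beta_j$ are therefore less than $\rho$, so they equal $\mu_Fw_j$. Now (\ref{eq:mean}) says
\[
|h_S(y_0,x)|=(1+O(\delta))\,\mu_F\sum_jw_j|\alpha_{Sj}|,
\]
whence $\mu_F\le(1+O(\delta))\,\nu$.
\end{proof}

Item 2 of the hypothesis cannot be dropped. For $F=y_1+y_2^2-x$ and small $x>0$, $\nu=x/w_1$ but $\mu_F\le\sqrt x/w_2$.

\section{Second Equivalence, Uniform Exactness and Sparse Solutions}\label{sec:second}

\begin{theorem}[Dichotomy]\label{thm:second}
Under hypotheses \hyp3, consider the condition
\begin{quote}
$(*)$ for every $S\in\Sets$ and all $x$ near $x_0$, if $F(\cdot,x)$ has a root in $U$ with $\Delta y\in V_S$, then the linearized equations have a solution in $V_S$.
\end{quote}
If $(*)$ holds, then there is $C$ so that $|\mu_F-\mu_1|\le C\delta\,\mu_1$ on one neighborhood of $x_0$ for all absolute norms. If $(*)$ fails, then both $\mu_F/\mu_1$ and $\mu_1/\mu_F$ are unbounded as $x$ ranges over any neighborhood of $x_0$ and the norm ranges over the weighted maximum norms. In particular, $(*)$ is equivalent to uniform exactness.
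\end{theorem}

\begin{proof}
The functions $g_S$ and $h_S(y_0,\cdot)$ vanish at $x_0$ and have the same nonzero derivative $\lambda_SD_2F$ there. If either vanishes on the zeros of the other near $x_0$, then it is a smooth multiple of the other by Hadamard's lemma, and the factor is $1$ at $x_0$. In that case
\begin{equation}\label{eq:ratio}
g_S(x)=(1+O(\delta))\,h_S(y_0,x).
\end{equation}

(Part 1.) If $(*)$ holds, then (\ref{eq:ratio}) holds for all $S$. Also $\alpha_{Sj}(x)=(1+O(\delta))\,\alpha_{Sj}$. Formulas (\ref{eq:nu}) and (\ref{eq:mu1}) and Theorem \ref{thm:first} give the conclusion for weighted maximum norms. Now let $v$ attain $\mu_1$ for any absolute norm, and take $w_j=|v_j|+\eta$ with $\eta>0$. By the weighted case there is a root in $U$ with $|\Delta y_j|\le(1+C\delta)w_j$ for all $j$. Monotonicity and $\eta\to0$ give $\mu_F\le(1+C\delta)\mu_1$. The reverse bound follows in the same way from a root that attains $\mu_F$.

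(Part 2.) If $(*)$ fails for $S$, then neither zero set contains the other in any neighborhood of $x_0$. Let $w_j=\kappa$ for $j\in S$ and $w_j=1$ otherwise, and let $\kappa\to\infty$. At a point with $h_S(y_0,x)=0\ne g_S(x)$, there is a root with $\Delta y\in V_S$, so $\mu_F\to0$. The term for $S$ in (\ref{eq:mu1}) is positive and independent of $\kappa$, so $\mu_1/\mu_F\to\infty$. At a point with $g_S(x)=0\ne h_S(y_0,x)$ the roles are exchanged, by (\ref{eq:nu}) and Theorem \ref{thm:first}.
\end{proof}

\section{Third Equivalence, Uniform Exactness and Linear Systems}\label{sec:third}

Let $Z\subseteq\R^m$ be a smooth submanifold through $y_0$, of codimension $p$ and dimension $q=m-p$. All statements about $Z$ are local at $y_0$. Call $Z$ a \emph{Haar manifold} if any $q$ of the $y_j$ are coordinates on it. This is equivalent to item 4 of Hypothesis \ref{hyp} for any $p$ equations of full rank that define $Z$.

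\begin{definition}[Two kinds of root sets]\label{def:kinds}
Let $Z$ be a Haar manifold.
\begin{enumerate}
\item $Z$ has uniformly exact equations provided $Z=\{y:F(y,x_0)=0\}$ for some $F$, with any number of parameters, that satisfies hypotheses \hyp4 and whose linearization is uniformly exact at every root near $(y_0,x_0)$.
\item $Z$ is a linear consistency set provided it consists of the $y$ for which (\ref{eq:linear}) has a solution $\zeta\in\R^q$. Here the row vectors $a_j$ and the scalars $b_j$ are smooth functions of one variable, and at $y_0$ the $a_j$ span $\R^q$, $b_j=0$, and $b_j'\ne0$.
\end{enumerate}
\end{definition}

The level sets of $y_1,\dots,y_m$ on $Z$ form what is called a web. It will be seen that the second property means the web is \emph{linearizable}: some coordinates on $Z$ make all these level sets hyperplanes. Which webs are linearizable is an old question from nomography, answered for $m\ge q+2$ in \cite{AGL,Pirio} by means of projective connections. The new step here is to obtain a flat projective connection from an estimate for minimal perturbations.

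Put $f=F(\cdot,x_0)$, and let $L_S(y)$ be the span of the $f_j(y)$, $j\in S$.

\subsection{Derivatives Along Coordinate Subspaces}

\begin{lemma}[Confinement of derivatives]\label{lem:confine}
Assume hypotheses \hyp4, $p\ge2$, and uniform exactness at every root near $(y_0,x_0)$. For $z\in Z$ near $y_0$ and any $S$, all partial derivatives of $f$ at $z$, of all orders, with respect to the variables in $S$ lie in $L_S(z)$.
\end{lemma}

\begin{proof}
It suffices to treat $|S|=p-1$. For larger sets $L_S=\R^p$, and for smaller sets $L_S$ is the intersection of the $L_{S'}$ with $S\subseteq S'\in\Sets$.

(Step 1.) Put $G=\lambda_SF$. Since $D_2F$ is onto and $Dh_S=\lambda_SDF$ at $(y_0,x_0)$, there are local coordinates $(y,\xi,h_S,\tau)$, where $\xi$ consists of $n-p$ entries of $x$ and $\tau$ consists of $p-1$ linear combinations of the entries of $F$. The roots form a manifold of codimension $p$ inside $\{h_S=0,\tau=0\}$, so they fill this set locally.

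Let $(y',x')$ be a nearby root. If $x$ is near $x'$ and $h_S(y',x)=0$, then by the construction of $h_S$ there is a root of $F(\cdot,x)$ in $y'+V_S$, which tends to $y'$ as $x\to x'$. Condition $(*)$ at $(y',x')$ then gives $G(y',x)=0$. Hence on the hypersurface $h_S=0$, all $\tau$-derivatives of $G$ vanish wherever $\tau=0$. By Taylor's theorem, $G=O(|\tau|^N)$ on that hypersurface for every $N$. The hypersurface contains $(z+t,x_0)$ for small $t\in V_S$, so
\begin{equation}\label{eq:flat}
\det[f_S(z+t),f(z+t)]=O(|t|^N).
\end{equation}

(Step 2.) Fix $e\notin L_S(z)$. The map $t\mapsto f(z+t)$ immerses $V_S$ as a graph $\{u+\psi(u)e:u\in L_S(z)\}$ with $\psi(0)=0$ and $D\psi(0)=0$. The determinant in (\ref{eq:flat}) is a nonvanishing multiple of $\psi(u)-D\psi(u)u$. This operation multiplies the Taylor term of $\psi$ of degree $r$ by $1-r$. Therefore all Taylor terms of $\psi$ vanish, which is the assertion.
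\end{proof}

\subsection{A Normal Form for Second Derivatives}

The next lemma is the key step. It carries information from $Z$ to a neighborhood of $Z$, to an order high enough to be differentiated. Without the remainder, the equations for $i\ne j$ are those of Darboux's conjugate nets.

\begin{lemma}[Normal form]\label{lem:normal}
Under the assumptions of Lemma \ref{lem:confine} with $p\ge3$, there are smooth scalar functions $\Gamma_{ij}^k$ and $c_{ij}$ near $y_0$, symmetric in $i$ and $j$, with
\begin{equation}\label{eq:normal}
f_{ij}=\sum_{k\in\{i,j\}}\Gamma_{ij}^kf_k+c_{ij}f+O(|f|^{q+1}).
\end{equation}
\end{lemma}

\begin{proof}
Fix $T=\{i,j\}$, where $i=j$ is allowed. Choose a smooth retraction $y\mapsto z(y)$ onto $Z$, so that $(z,f)$ are coordinates. Let $E=f_{ij}-\sum_{k\in T}\Gamma_{ij}^kf_k-c_{ij}f$, and begin with zero coefficients. It is enough to show that if $E=O(|f|^r)$ with $0\le r\le q$, then the coefficients can be changed to make $E=O(|f|^{r+1})$.

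(Step 1.) Write $E=P_z(f)+O(|f|^{r+1})$, where $P_z:\R^p\to\R^p$ is a homogeneous polynomial map of degree $r$ that depends smoothly on $z\in Z$. Let $T\subseteq S\in\Sets$ and $t\in V_S$. By Lemma \ref{lem:confine}, $E(z+st)$ is within $O(s^N)$ of $L_S(z)$ for every $N$. Dividing by $s^r$ and letting $s\to0$ gives $P_z(Df(z)t)\in L_S(z)$. That is,
\begin{equation}\label{eq:invariant}
P_z(L_S(z))\subseteq L_S(z)\qquad\mbox{whenever }T\subseteq S\in\Sets.
\end{equation}

(Step 2.) Choose $B\supseteq T$ with $p$ elements, and give vectors $u\in\R^p$ their coordinates $u^a$ in the basis $f_a(z)$, $a\in B$. The set $B\setminus T$ is not empty because $p\ge3$. For $a\in B\setminus T$, (\ref{eq:invariant}) with $S=B\setminus\{a\}$ shows
\[
P_z^a(u)=u^a\,\ell_a(u),
\]
where $\ell_a$ is homogeneous of degree $r-1$, or is zero if $r=0$.

Let $a\ne b$ be in $B\setminus T$, and let $v=f_l(z)$ with $l\notin B$. All coordinates of $v$ are nonzero by the Haar condition. For $S=(B\setminus\{a,b\})\cup\{l\}$, the space $L_S(z)$ is the hyperplane $u^av^b=u^bv^a$. On it, (\ref{eq:invariant}) says $u^av^b(\ell_a-\ell_b)=0$, so $\ell_a-\ell_b$ vanishes there. The $q$ choices of $l$ give $q$ distinct hyperplanes, again by the Haar condition. Since $r-1<q$, it follows that $\ell_a=\ell_b$. Call the common polynomial $\gamma_z$. Then
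\[
P_z(u)=\gamma_z(u)\,u+\sum_{k\in T}\gamma_z^k(u)\,f_k(z),
\]
where the $\gamma^k_z$ are homogeneous of degree $r$, and all coefficients are smooth in $z$.

(Step 3.) Add $\gamma_{z(y)}(f(y))$ to $c_{ij}$ and $\gamma^k_{z(y)}(f(y))$ to $\Gamma^k_{ij}$. Since $f_k(y)=f_k(z(y))+O(|f|)$, the new $E$ is $O(|f|^{r+1})$.
\end{proof}

\subsection{Curvature}

For a torsion-free connection $\nabla$ with curvature $R$, and a symmetric bilinear tensor $c$, put
\begin{align*}
\Weyl(X,Y,W)&=R(X,Y)W+c(Y,W)X-c(X,W)Y,\\
\Cotton(X,Y,W)&=(\nabla_Xc)(Y,W)-(\nabla_Yc)(X,W).
\end{align*}
These play the parts of the Weyl and Cotton tensors. The use of the Bianchi identity below, and part 1 of Lemma \ref{lem:straight}, are classical in projective differential geometry \cite{BEG}.

\begin{lemma}[Vanishing curvature]\label{lem:curv}
Under the assumptions of Lemma \ref{lem:confine}, let $p\ge3$, $q\ge2$ and $(p,q)\ne(3,2)$. Then $Z$ has a torsion-free connection and a symmetric tensor $c$ with $\Weyl=0$ and $\Cotton=0$, such that the level sets of every $y_j$ are totally geodesic.
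\end{lemma}

\begin{proof}
(Step 1.) Near $y_0$ in $\R^m$ define $\nabla_{\partial_i}\partial_j=\sum_{k\in\{i,j\}}\Gamma^k_{ij}\partial_k$ and $c=(c_{ij})$ from Lemma \ref{lem:normal}. The form of this connection shows that the hyperplanes $y_j=\mbox{constant}$ are totally geodesic, and that
\begin{equation}\label{eq:span}
\Weyl(\partial_i,\partial_j,\partial_k)\in{\rm span}\,\{\partial_i,\partial_j,\partial_k\}.
\end{equation}
Since $q\ge2$, equation (\ref{eq:normal}) says $\nabla^2f=cf+O(|f|^3)$. In particular $\nabla^2f=0$ on $Z$, so $Z$ is totally geodesic. Hence $\nabla$, $c$, $\Weyl$ and $\Cotton$ restrict to $Z$, and the level sets in $Z$ are totally geodesic.

(Step 2.) The remainder is smooth, so its derivatives are $O(|f|^2)$. The Ricci identity
\[
(\nabla_X\nabla^2f)(Y,W)-(\nabla_Y\nabla^2f)(X,W)=-Df\,R(X,Y)W
\]
therefore becomes
\begin{equation}\label{eq:ricci}
Df\;\Weyl(\partial_i,\partial_j,\partial_k)+\Cotton(\partial_i,\partial_j,\partial_k)\,f=O(|f|^2).
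\end{equation}
Any three columns of $Df$ are independent. So (\ref{eq:span}) and (\ref{eq:ricci}) give $\Weyl=0$ on $Z$.

(Step 3.) Suppose $p\ge4$. Choose $S\in\Sets$ that contains $i,j,k$, and apply $\lambda_S$ to (\ref{eq:ricci}). The first term disappears by (\ref{eq:span}), leaving $\Cotton(\partial_i,\partial_j,\partial_k)\,\lambda_Sf=O(|f|^2)$. The function $\lambda_Sf$ vanishes on $Z$ and has a nonzero derivative there, so $\Cotton=0$ on $Z$.

Otherwise $q\ge3$. On $Z$, $R(X,Y)W=c(X,W)Y-c(Y,W)X$, and the second Bianchi identity reads
\[
\Cotton(X_1,X_2,W)X_3+\Cotton(X_2,X_3,W)X_1+\Cotton(X_3,X_1,W)X_2=0.
\]
Taking independent tangent vectors $X_1,X_2,X_3$ shows that the restriction of $\Cotton$ to $Z$ vanishes.
\end{proof}

\begin{lemma}[Straightening]\label{lem:straight}
Suppose $\Weyl=0$ and $\Cotton=0$ on a manifold of dimension $q$.
\begin{enumerate}
\item There are coordinates $\zeta$, centered at any given point, in which every connected totally geodesic hypersurface lies in an affine hyperplane. If $c=0$, the solutions of $\nabla^2u=0$ are the affine functions of $\zeta$.
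\item Let $Y$ be a function with $DY(0)\ne0$ whose connected level sets lie in affine hyperplanes. Then there are smooth $a(t)$ and $b(t)$ so that, near $\zeta=0$ and $t_0=Y(0)$, the equation $Y(\zeta)=t$ is equivalent to $a(t)\zeta=b(t)$. Moreover $a(t_0)=DY(0)$, $b(t_0)=0$ and $b'(t_0)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(Part 1.) On pairs of a function and a one-form define the connection
\[
\widetilde\nabla_X(u,\omega)=\big(Xu-\omega(X),\ \nabla_X\omega-u\,c(X,\cdot)\big).
\]
Its curvature sends $(u,\omega)$ to $\big(0,\,-\omega(\Weyl(X,Y,\cdot))-u\,\Cotton(X,Y,\cdot)\big)$, which is zero. Hence $\nabla^2u=cu$ has a unique local solution with any prescribed value and derivative at a point. At the given point let $u_0=1$ and $Du_0=0$, and let $u_1,\dots,u_q$ vanish and have independent derivatives. Put $\zeta_a=u_a/u_0$. If $c=0$, then $u_0\equiv1$.

Given a totally geodesic hypersurface, choose a nonzero solution $u$ whose value and tangential derivative vanish at one of its points. The restriction of $u$ satisfies the same kind of linear system on the hypersurface, with zero initial values, so it vanishes. Finally, $u/u_0$ is a nonzero affine function of $\zeta$.

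(Part 2.) Work in a neighborhood where the level sets are connected. Choose a smooth curve with $Y(\zeta(t))=t$ and $\zeta(t_0)=0$. Put $a(t)=DY(\zeta(t))$ and $b(t)=a(t)\zeta(t)$. The level set $Y=t$ lies in its tangent plane $a(t)\zeta=b(t)$. Since $b'(t_0)=a(t_0)\zeta'(t_0)=1$, for small $\zeta$ this equation has only one solution $t$ near $t_0$, which must be $Y(\zeta)$.
\end{proof}

\subsection{Proof of the Third Equivalence}

When the parameter is a right-hand side, the equations themselves can be classified. This case supplies the construction for the general theorem.

\begin{theorem}[Equations $f(y)=x$]\label{thm:explicit}
Let $F=f(y)-x$ satisfy hypotheses \hyp4 with $p\ge3$. Its linearization is uniformly exact at every root near $(y_0,x_0)$ if and only if, near $y_0$,
\begin{equation}\label{eq:explicit}
f(y)=x_0+H\,A(y)^{-1}b(y),
\end{equation}
where $H$ is a constant $p\times m$ matrix, $A(y)$ is invertible of order $m$, and row $j$ of $[A,b]$ is a smooth function of $y_j$ alone. The form (\ref{eq:explicit}) is sufficient for every $p$.
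\end{theorem}

\begin{proof}
(Part 1.) Assume (\ref{eq:explicit}), and put $\zeta=A^{-1}b$. Fix $y$ near $y_0$ and $S\in\Sets$. For small $t\in V_S$, the difference $\zeta(y+t)-\zeta(y)$ is annihilated by the $m-p+1$ independent rows of $A(y)$ with indices outside $S$. Thus $f(y+t)-f(y)$ stays in one subspace of dimension at most $p-1$. That subspace contains the $f_j(y)$, $j\in S$, so
\begin{equation}\label{eq:planes}
f(y+t)-f(y)\in L_S(y).
\end{equation}
This is condition $(*)$ at the root $(y,f(y))$, and Theorem \ref{thm:second} applies.

(Part 2.) Assume uniform exactness. Every $y$ near $y_0$ is part of a root, so Lemma \ref{lem:confine} gives $f_{ij}=\sum_{k\in\{i,j\}}\Gamma^k_{ij}f_k$ on a whole neighborhood. The coefficients are smooth because the columns are independent. For the corresponding connection, $\nabla^2f=0$. The Ricci identity and (\ref{eq:span}), with $c=0$, give $R=0$. Apply Lemma \ref{lem:straight} to this neighborhood in $\R^m$ and to the functions $y_j$. It gives $f=x_0+H\zeta$ and $A(y)\zeta=b(y)$, where $A(y_0)=\partial y/\partial\zeta$ is invertible.
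\end{proof}

\begin{theorem}[Root sets with uniformly exact equations]\label{thm:main}
Let $Z\subseteq\R^m$ be a Haar manifold of codimension $p\ge3$ with $(m,p)\ne(5,3)$. Then $Z$ has uniformly exact equations if and only if it is a linear consistency set. The ``if'' part holds for all $m$ and $p$.
\end{theorem}

\begin{proof}
(Part 1.) Suppose $Z$ has uniformly exact equations. If $q=0$, take $b_j=\Delta y_j$. If $q=1$, take $a_j=1$ and let $b_j$ express one coordinate $\zeta$ on $Z$, centered at $y_0$, in terms of $y_j$. If $q\ge2$, Lemmas \ref{lem:curv} and \ref{lem:straight} give coordinates $\zeta$ on $Z$, and functions $a_j$ and $b_j$, such that the point with coordinates $\zeta$ is $y$ exactly when (\ref{eq:linear}) holds. At $y_0$ the $a_j$ are the differentials of the $y_j$ on $Z$, so they span $\R^q$. Consequently any solution $\zeta$ of (\ref{eq:linear}) is small when $y$ is near $y_0$, and $Z$ is the set where (\ref{eq:linear}) is consistent.

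(Part 2.) Suppose $Z$ is the consistency set of $A(y)\zeta=b(y)$. Border $A$ by a constant $m\times p$ matrix $M$ so that $[A(y_0),M]$ is invertible, and define $\zeta(y)$ and $f(y)$ by
\[
A(y)\,\zeta+Mf=b(y).
\]
Then $Z=f^{-1}(0)$. The derivative of $(\zeta,f)$ at $y_0$ is the invertible matrix $[A,M]^{-1}{\rm diag}(b_j')$. So $F=f(y)-x$ satisfies hypotheses \hyp4 at $(y_0,0)$, and it has the form (\ref{eq:explicit}).
\end{proof}

Three remarks follow from the proof. First, the $\zeta$ of part 2 are coordinates on $Z$ that straighten the level sets. With part 2 of Lemma \ref{lem:straight}, this shows that a Haar manifold is a linear consistency set exactly when its web is linearizable. Second, (\ref{eq:planes}) also gives $(*)$ for $F=f(y+x)$, so the theorem is unchanged if only equations of that form are admitted. Third, by Theorem \ref{thm:second} the theorem is unchanged if uniform exactness is weakened to either one of the bounds $\mu_F\le C\mu_1$ or $\mu_1\le C\mu_F$, with $C$ and the neighborhood independent of the weights.

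\section{Examples}

\subsection{Generic Root Sets}

\begin{corollary}[Second derivative test]\label{cor:test}
Let $Z=f^{-1}(0)$ be a Haar manifold, with $Df(y_0)$ onto, $p\ge3$ and $q\ge2$. The case $(m,p)=(5,3)$ is allowed. If $Z$ has uniformly exact equations, then there are linear forms $\theta_j$ such that
\begin{equation}\label{eq:test}
D^2f(y_0)(v,v)=\sum_j\theta_j(v)\,v_j\,f_j(y_0)\qquad\mbox{for all }v\in\ker Df(y_0).
\end{equation}
This imposes at least $(p-2)\,q(q-1)/2$ independent linear conditions on $D^2f(y_0)$. If (\ref{eq:test}) fails, then for $F=f(y+x)$ and $x_0=0$ there are $\gamma>0$, a segment of $x$ issuing from $0$, and weights $w_j\in\{1,\kappa\}$, for which $\mu_1/\mu_F\ge\gamma\kappa\delta$ for all $\kappa\geq1$.
\end{corollary}

\begin{proof}
Two defining maps of full rank differ by an invertible matrix factor, whose value at $y_0$ multiplies both sides of (\ref{eq:test}). So the condition depends only on $Z$. It holds if $f_{ij}(y_0)\in L_{\{i,j\}}(y_0)$ for all $i,j$, which Lemma \ref{lem:confine} gives for uniformly exact equations. The possible left sides form a space of dimension $pq(q+1)/2$. The right sides form a space of dimension at most $mq-q$, since equal $\theta_j$ give zero. The difference is the stated number.

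If (\ref{eq:test}) fails, then some $f_{ij}(y_0)\notin L_{\{i,j\}}(y_0)$. Hence $\lambda_SD^2f(y_0)(t,t)\ne0$ for some $S\in\Sets$ and $t\in V_S$. For $x=st$,
\[
g_S(x)=\big(\lambda_S\,(f-s\,Df\,t)\big)(y_0+st)=-\tfrac12s^2\lambda_SD^2f(y_0)(t,t)+O(s^3).
\]
With weights $\kappa$ on $S$ and $1$ elsewhere, (\ref{eq:mu1}) bounds $\mu_1$ below by a multiple of $\delta^2$, while $\Delta y=-x$ shows $\mu_F\le\delta/\kappa$.
\end{proof}

Thus the failure sets in as soon as the spread of the weights exceeds the order of $1/\delta$.

\subsection{Polynomials with a Multiple Root}

The remaining examples use a classical test of Lie and Liouville \cite{Liouville}; see \cite{BMM} for a modern statement. If a change of the coordinates $(s,u)$ straightens all solutions of
\begin{equation}\label{eq:ode}
u''=A_0(s,u)+A_1(s,u)\,u'+A_2(s,u)\,(u')^2,
\end{equation}
then
\begin{equation}\label{eq:lie}
2\,\partial_s\partial_uA_2-\partial_u^2A_1-A_2\,\partial_uA_1+2A_2\,\partial_sA_2=0.
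\end{equation}
It is enough that four pairwise transverse foliations be straightened, each consisting of solutions or of the lines $s=\mbox{constant}$. The reason is that the preimages of straight lines satisfy an equation $\dot s\ddot u-\dot u\ddot s=(\mbox{cubic form in }\dot s,\dot u)$, and four directions determine the form.

\begin{corollary}[Multiple roots]\label{cor:multiple}
Let $d\ge k\ge4$. Let $y_0$ be the coefficients of a real polynomial $\sum_{j=0}^dy_jt^j$ with a real root $\tau_0\ne0$ of multiplicity exactly $k$. Let $Z\subseteq\R^{d+1}$ be the nearby polynomials that have a $k$-fold root somewhere near $\tau_0$. Then $Z$ is a Haar manifold of codimension $k-1$, and it has uniformly exact equations if and only if $d=k$.
\end{corollary}

\begin{proof}
(Step 1.) A number $\tau\ne0$ is a root of multiplicity at least $k$ when $\sum_jy_j\tau^jj^i=0$ for $0\le i<k$. By the properties of the $d$-th difference, this means $y_j\tau^j=(-1)^j\binom djP(j)$ for a polynomial $P$ of degree at most $d-k$. The multiplicity is exactly $k$ when the coefficient $u$ of $t^{d-k}$ in $P$ is nonzero. Put $\tau=\tau_0e^{-s}$. After constant rescaling of the $y_j$, which does not affect the web, $Z$ is parameterized by
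\[
y_j=P(j)\,e^{js},\qquad dy_j=e^{js}\,(dP+tP\,ds)\big|_{t=j}.
\]
Since $u\ne0$, the polynomial $dP+tP\,ds$ ranges bijectively over those of degree at most $d-k+1$. Such polynomials are determined by any $q=d-k+2$ values. So $Z$ is a Haar manifold with $p=k-1$.

(Step 2.) If $d=k$, then $\log|y_j|=\log|u|+js$, so the web is linearizable and Theorem \ref{thm:main} supplies the equations.

(Step 3.) If $d>k$, then $m\ge6$, so by Theorem \ref{thm:main} it suffices to show the web is not linearizable. Fix the $y_a$ at their initial values for $a$ in a set $I$ of $d-k$ indices, with at least one $y_a\ne0$. If the web were linearizable, this slice of $Z$ would become a plane, and the level curves in it of the other $k+1$ coordinates would become lines.

Put $\pi(t)=\prod_{a\in I}(t-a)$. On the slice $P=u\pi+Q_s$, where $Q_s$ has degree below $d-k$ and $Q_s(a)=y_ae^{-as}$ for $a\in I$. The coefficient of $t^{d-k-1}$ in $Q_s$ is
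\[
\phi(s)=\sum_{a\in I}y_ae^{-as}/\pi'(a),
\]
which vanishes identically on no interval. The polynomial $\partial_sQ_s+tQ_s$ vanishes on $I$, so it equals $\phi\pi$. Hence on the slice
\[
dy_j=e^{js}\pi(j)\,\big(du+(ju+\phi)\,ds\big).
\]
The level curves satisfy $u'=-ju-\phi$. Differentiating and eliminating $j$ gives
\[
u''=-\phi'+(\phi/u)\,u'+(1/u)\,(u')^2 .
\]
The left side of (\ref{eq:lie}) is $-\phi/u^3$, which is not identically zero.
\end{proof}

\subsection{One or Two Equations}

If $p=1$, then $\Sets=\{\emptyset\}$ and $(*)$ always holds. If $p=2$, then $(*)$ holds whenever $F$ is affine in each $y_j$ separately. This shows that $p\ge3$ is needed in Theorems \ref{thm:explicit} and \ref{thm:main}. Take $F=f(y)-x$ with
\[
f=\big(y_3-y_1-y_2,\ \ y_4-y_2-y_1(y_3-y_2)\big),\qquad y_0=(1,0,1,1).
\]
Then $Z=\{(s,\,u,\,u+s,\,u+s^2)\}$ is a Haar manifold with uniformly exact equations. The level curves of $y_2$, $y_3$, $y_4$ satisfy (\ref{eq:ode}) with $A_0=0$ and $A_1=A_2=1/(s-2s^2)$. The left side of (\ref{eq:lie}) is $2A_2\,\partial_sA_2\ne0$, so $Z$ is not a linear consistency set. Nor does $f$ have the form (\ref{eq:explicit}), since then $A^{-1}b$ would straighten the web near any point of $Z$ where its derivative is invertible; the Haar condition makes it invertible at $y_0$, because that derivative is $A^{-1}$ times a diagonal matrix and no column of $Df$ vanishes.

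\section{Summary}

Under hypotheses \hyp2, formula (\ref{eq:nu}) gives the minimal perturbation in every weighted maximum norm with a relative error $O(\delta)$ independent of the weights. Table \ref{tab:summary} shows when a single linearization of $p$ suitably chosen equations can do the same. No complete characterization is claimed for $p=2$, for $(m,p)=(5,3)$, or for root sets that violate the Haar condition.

\begin{table}[h]
\caption{Existence of uniformly exact equations for a Haar manifold of codimension $p$ and dimension $q$.}
\label{tab:summary}
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
$p=1$ or $q\le1$ & always\\ \hline
$p=2$, $q\ge2$ & for linear consistency sets, and for some other sets\\ \hline
$p=3$, $q=2$ & for linear consistency sets, and only if (\ref{eq:test}) holds\\ \hline
all other $p\ge3$, $q\ge2$ & exactly for linear consistency sets\\ \hline
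\end{tabular}
\end{center}
\end{table}

\appendix
\section{Nomenclature and Notation}

\begin{enumerate}
\item \textbf{Smooth} means $C^\infty$. The partial derivatives with respect to $y$ and $x$ are $D_1$ and $D_2$. Inside $O(\cdot)$, the symbol $|\cdot|$ is any fixed norm.
\item For a \textbf{connection}, $R(X,Y)=\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]}$ and $\nabla^2u(X,Y)=X(Yu)-(\nabla_XY)u$. These act on vector-valued functions entry by entry.
\item A submanifold is \textbf{totally geodesic} if $\nabla_XY$ is tangent to it whenever $X$ and $Y$ are.
\end{enumerate}

\end{document}
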